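# Taking only negative eigenvectors can be the optimal reweighting in classical multidimensional scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling discards every eigenvector whose eigenvalue is negative. Tsang and Pereira instead chose nonnegative weights for all eigenvectors, minimizing the least-squares error on the squared distances. On their dataset two negative eigenvectors received weight, for a tiny gain. We determine how large this effect can be.

With $n$ points and no limit on the dimension, admitting negative eigenvectors divides the error by at most $n/32+3$. For every $n\ge18$ there is a metric on which it divides the error by more than $n/32$. For infinitely many $n$ there is a metric whose optimal reweighting is a single negative eigenvector. It explains all but a fraction $\mathcal O(n^{-1/2})$ of the sum of squares, while the positive eigenvectors, however weighted, explain only $\mathcal O(n^{-1/2})$. This last order is the worst possible for a metric.

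## 1 Introduction

Multidimensional scaling turns a table of distances into a configuration of points, and is in routine use across the sciences [2]. Its classical form [4, 13] diagonalizes the centred matrix of squared distances and uses eigenvectors as coordinates. Non-Euclidean inputs produce negative eigenvalues, and dropping these is optimal for fitting the centred matrix [10].

Tsang and Pereira [14] showed that this rule is not optimal for fitting the squared distances themselves; see also [12]. Their best remedy is a quadratic program that keeps the eigenvectors and gives each a new nonnegative weight. On a dataset of 296 items, it rejected most of the positive eigenvectors but accepted two negative ones, which lowered the root mean square error by about 0.02%. They left this unexplained. We ask when it happens, and how much the negative eigenvectors can be worth.

Negative eigenvectors have been put to other uses. They can reveal features of the data [8], an additive constant can make their eigenvalues nonnegative [9], and they reduce the error when given *negative* weights in an indefinite geometry [3]. Here the target stays fixed and the output is Euclidean, so a negative eigenvector must enter with the wrong sign. The inequalities of [14] imply that the resulting gain is at most a factor of $n$. We know of no earlier result showing that it can be substantial.

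We find the largest possible gain, $n/32$, to within an additive 3 for every $n\geq 18$. We also construct metrics on which the program rejects every positive eigenvector and still fits almost perfectly. These are worst-case results, and we make no claim about typical data.

## 2 Preliminaries

Let $D=[d_{ij}^2]$ be a symmetric $n\times n$ matrix with zero diagonal. We call the input a *metric* if the $d_{ij}$ are positive for $i\ne j$ and satisfy the triangle inequality; this is assumed only where stated. Write $J$ for a square matrix of ones, $P=I-J/n$, and $B=-\frac12PDP$. For a symmetric matrix $G$ put
$$\Delta(G)=[g_{ii}+g_{jj}-2g_{ij}],$$
so that $D=\Delta(B)$. For a vector $x$, its entrywise positive and negative parts are $x_+,x_-\geq0$, with $x=x_+-x_-$.

The eigenvector $\vec1$ of $B$ only translates the points, so we omit it. Let $v_1,\dots,v_{n-1}$ be an orthonormal eigenbasis of $\vec1^\perp$, with eigenvalues $\lambda=(\lambda_k)$. An eigenvector is *positive* or *negative* according to its eigenvalue. The spectrum is *simple* if the $\lambda_k$ are distinct and nonzero, in which case the basis is unique up to signs and order.

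A *reweighting* is a vector $\mu\ge0$. It gives the configuration with coordinate vectors $\sqrt{\mu_k}\,v_k$, and it *uses* $v_k$ if $\mu_k>0$. Its error is
$$L(\mu)=\Big\|D-\Delta\Big(\sum_k\mu_kv_kv_k^T\Big)\Big\|_F^2 .$$
A configuration with error $L$ *explains* the fraction $1-L/\|D\|_F^2$ of the sum of squares. We compare
$$L_{\rm all}=\min_{\mu\ge0}L(\mu),\qquad L_{\rm pos}=\min\{L(\mu):\mu\ge0,\ \mu_k=0\text{ whenever }\lambda_k\le0\}.$$
The first is the value of the program of [14].

For a symmetric $R$ with zero row sums, expanding the square gives the identity of [14]:
$$\|\Delta(R)\|_F^2=4\|R\|_F^2+2(\operatorname{tr}R)^2+2n\sum_i r_{ii}^2. \tag{1}$$
Let $W$ be the $n\times(n-1)$ matrix with entries $w_{ik}=v_k(i)^2$. Its columns sum to $1$ and its rows to $1-1/n$. If $\rho=\lambda-\mu$, the residual $R=\sum_k\rho_kv_kv_k^T$ has diagonal $W\rho$. Thus
$$L(\mu)=4\rho^TQ\rho,\qquad Q=I+\tfrac12J+\tfrac n2W^TW.$$
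We will mostly apply $Q$ in the form
$$Q\rho=\rho+W^Ty(\rho),\qquad y(\rho)=\tfrac n2W\rho+\tfrac12\Big(\sum_k\rho_k\Big)\vec1. \tag{2}$$
The entry $y(\rho)_i$ is half the $i$th row sum of $\Delta(R)$.

## 3 Optimality conditions

The optimal $\mu$ is the projection of $\lambda$ onto the nonnegative orthant in the norm defined by $Q$. It is therefore unique and continuous in $\lambda$, and it is characterized by
$$(Q\rho)_k\le0\text{ for all }k,\quad\text{with equality when }\mu_k>0. \tag{3}$$
Equivalently, $\mu=(\lambda+W^Ty(\rho))_+$. So a negative eigenvector is used when enough of its mass lies on points whose fitted distances are, in total, too short.

No such points exist at an optimum over *all* Euclidean configurations. Indeed, if $y(\rho)_i>0$, then moving point $i$ slightly into a new dimension lowers the error. (Compare Higham's analysis of nearest correlation matrices [5].) Hence whenever the program uses a negative eigenvector, no reweighting is an unrestricted optimum. In particular, by the table in [14], the unrestricted optimum for that dataset does not share the computed eigenvectors of $B$.

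Which bases allow the phenomenon? Put $g=-Q\rho\ge0$. If $v_k$ is used, then $g_k=0$ and
$$\lambda_k-\mu_k=-\sum_{j\ne k}(Q^{-1})_{kj}\,g_j.$$
When $Q^{-1}$ has no positive off-diagonal entry, this forces $\lambda_k\ge\mu_k>0$.

Conversely, suppose $(Q^{-1})_{kj}>0$ for some $j\neq k$. Take $\rho=-Q^{-1}e_j$, $\mu_j=0$, $\mu_k=-\rho_k/2>0$, and any nonnegative values for the other weights. For the spectrum $\lambda=\mu+\rho$, condition (3) holds and $\lambda_k=\rho_k/2<0$. We have shown the following.

**Proposition 1.** *Fix an orthonormal basis of $\vec1^\perp$. The program avoids negative eigenvectors for every spectrum $\lambda\in\mathbb R^{n-1}$, metric or not, if and only if $Q^{-1}$ has no positive off-diagonal entry; that is, if and only if $Q$ is an inverse M-matrix.*

The heuristic $w_{ik}\approx1/n$ used in [3, 12] gives $Q=I+J$ and $Q^{-1}=I-J/n$. It therefore hides the phenomenon entirely.

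## 4 Error bounds

We first bound $L_{\rm pos}$ in terms of $L_{\rm all}$. Let $\nu$ attain $L_{\rm pos}$, and set
$$\sigma=\lambda-\nu,\qquad \ell=\sigma^TQ\sigma,\qquad z=-y(\sigma),\qquad \zeta=W^Tz,\qquad g=-Q\sigma=\zeta-\sigma.$$
Optimality of $\nu$ says that $g\cdot\nu=0$, and that $g_k\ge0$ whenever $\lambda_k>0$. With $t=\sum_k\sigma_k$, the vector $z$ has mean $-t$ and $Pz=-\frac n2PW\sigma$. Hence
$$\ell=\|\sigma\|^2+t^2+\tfrac2n\|Pz\|^2,\qquad \|z\|^2=\|Pz\|^2+nt^2\le n\ell. \tag{4}$$

Now take any reweighting $\mu$, and let $\rho=\lambda-\mu$ and $r=W\rho$. Then
$$\ell=-g\cdot\lambda=\sigma\cdot\rho-z\cdot r-g\cdot\mu.$$
If $g_k<0$, then $\sigma_k=\lambda_k\le0$. For such $k$ we have $\mu_k\le(\rho_-)_k$ and $-g_k\le-\zeta_k\le(W^Tz_-)_k$. Therefore $-g\cdot\mu\le z_-\cdot W\rho_-$. Substituting $W\rho_-=W\rho_+-r$ gives
$$\ell\le\sigma\cdot\rho-z_+\cdot r+z_-\cdot W\rho_+. \tag{5}$$

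To estimate the last term, we balance the columns of $W$ against $z$. Suppose $\rho_k>0$. Then $\lambda_k>0$, so $\zeta_k\ge\sigma_k$ and $(\zeta_-)_k\le(\sigma_-)_k$. Of the two sums $(W^Tz_+)_k$ and $(W^Tz_-)_k$, take the larger, and scale down the entries $w_{ik}$ contributing to it until the sums agree. This produces numbers $0\le\tilde w_{ik}\le w_{ik}$ with
$$\sum_i\tilde w_{ik}(z_+)_i=\sum_i\tilde w_{ik}(z_-)_i=(W^Tz_-)_k-(\zeta_-)_k.$$
Define
$$s_i=\sum_{k:\rho_k>0}\tilde w_{ik}\in[0,1],\qquad a_i=\sum_{k:\rho_k>0}\tilde w_{ik}\rho_k.$$
The balancing gives $z\cdot s=0$ and $z_-\cdot W\rho_+\le\frac12\sum_i|z_i|a_i+\sigma_-\cdot\rho_+$. Term by term, $\sigma\cdot\rho+\sigma_-\cdot\rho_+\le\sum_k|\sigma_k\rho_k|$. So (5) becomes
$$\ell\le\|\sigma\|\|\rho\|-z_+\cdot r+\tfrac12\sum_i|z_i|a_i. \tag{6}$$

Let $h_i^2=\sum_kw_{ik}\rho_k^2$ with $h_i\geq 0$, so that $\sum_ih_i^2=\|\rho\|^2$. Since $\sum_{k:\rho_k\le0}w_{ik}\le1-s_i$, the Cauchy–Schwarz inequality gives
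$$(1-s_i)a_i+s_i(W\rho_-)_i\le\sqrt{(1-s_i)^2s_i+s_i^2(1-s_i)}\;h_i=\sqrt{s_i(1-s_i)}\;h_i.$$
Also $a_i\le(W\rho_+)_i=(W\rho_-)_i+r_i$. Writing $a_i=(1-s_i)a_i+s_ia_i$, we obtain
$$a_i\le\sqrt{s_i(1-s_i)}\;h_i+s_ir_i.$$
Moreover, because $z\cdot s=0$,
$$\sum_i4s_i(1-s_i)z_i^2=\|z\|^2-\sum_i(1-2s_i)^2z_i^2\le\|z\|^2-\frac1n\Big(\sum_iz_i\Big)^2=\|Pz\|^2.$$

Insert the bound on $a_i$ into (6). The coefficient of $r_i$ is $\frac12s_i|z_i|-(z_+)_i$, which is at most $|z_i|$ in absolute value. By Cauchy–Schwarz and (4),
$$
\begin{aligned}
\ell&\le\big(\|\sigma\|+\tfrac14\|Pz\|\big)\|\rho\|+\|z\|\|r\|\\
&\le\sqrt\ell\,\Big(\sqrt{1+n/32}\;\|\rho\|+\sqrt2\,\sqrt{n/2}\;\|r\|\Big)\\
&\le\sqrt{\ell\,(n/32+3)}\;\sqrt{\|\rho\|^2+\tfrac n2\|r\|^2}.
\end{aligned}
$$
The last radicand is at most $\rho^TQ\rho$. This proves our first bound.

**Theorem 2.** *For every input, metric or not, and every choice of eigenbasis,*
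$$L_{\rm all}\le L_{\rm pos}\le\Big(\frac n{32}+3\Big)L_{\rm all}.$$

Section 6 shows that the factor is tight apart from the additive 3.

We next bound $L_{\rm pos}$ in absolute terms, and for this we assume a metric. Let $\delta_i$ be the mean of the $i$th row of $D$, and $\bar\delta$ the mean of all entries. Take root mean squares over $l$ in the three triangle inequalities on $\{i,j,l\}$. By Minkowski's inequality, $\sqrt{\delta_i}$, $\sqrt{\delta_j}$ and $d_{ij}$ also satisfy the triangle inequalities. Hence
$$c_{ij}=\tfrac12(\delta_i+\delta_j-d_{ij}^2)\quad\text{satisfies}\quad c_{ij}^2\le\delta_i\delta_j.$$
Each row of $B$ is the corresponding row of $[c_{ij}]$ minus its mean. Averaging $d_{jl}^2\le2d_{ij}^2+2d_{il}^2$ gives $\bar\delta\le4\delta_i$. Therefore
$$\Big(\sum_kw_{ik}|\lambda_k|\Big)^2\le(B^2)_{ii}\le n\delta_i\bar\delta\le4n\delta_i^2.$$
Since $b_{ii}\le\delta_i$, the vector $x=W\lambda_+$ satisfies $0\le x_i\le(\sqrt n+\frac12)\delta_i$.

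As $y(\lambda)=\frac n2\delta$, equation (2) gives $A:=\lambda_+^TQ\lambda=\|\lambda_+\|^2+\frac n2\delta\cdot x$. It follows that
$$\lambda_+^TQ\lambda_+\le\|\lambda_+\|^2+n\|x\|^2\le(2\sqrt n+1)A.$$
Next, $4\lambda_-^TQ\lambda$ is the Frobenius inner product of $D$ with a matrix of squared Euclidean distances, and so is nonnegative. Thus $4A\ge4\lambda^TQ\lambda=\|D\|_F^2$. The best multiple of $\lambda_+$ has error $\|D\|_F^2-4A^2/(\lambda_+^TQ\lambda_+)$, and we conclude as follows.

**Theorem 3.** *For every metric on $n\ge2$ points,*
$$L_{\rm pos}\le\Big(1-\frac1{2\sqrt n+1}\Big)\|D\|_F^2.$$

## 5 Purely negative solutions

This weak guarantee has the right order, even on metrics that the negative eigenvectors fit almost perfectly.

Fix $0<\varepsilon\le\frac14$. Let $m=2^d$ be large, and let $q$ be an integer with $1\le q\le m^{1/3}$. Asymptotic notation refers to $m\to\infty$, uniformly in $q$, with constants depending on $\varepsilon$. We use $n=m^2+m$ points: a *far* set $F=\mathbb F_2^d$ and a *core* $C=\mathbb F_2^d\times\mathbb F_2^d$. Vectors on either set are extended by zero.

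The characters of $C$ are the vectors $i\mapsto(-1)^{\xi\cdot i}$ for $\xi=(\xi',\xi'')$. Call $\xi$ *odd* if $\xi'\cdot\xi''=1$, and *even* otherwise. Let $N$ be the span of the odd characters, with orthogonal projection $\Pi_N$. Summing first over $\xi'$ gives the standard bent function identity [11]
$$\sum_\xi(-1)^{\xi'\cdot\xi''+\xi\cdot i}=m(-1)^{i'\cdot i''}. \tag{7}$$
So on the core, $\Pi_N$ has diagonal entries $\frac12(1-\frac1m)$ and off-diagonal entries $\pm\frac1{2m}$.

Choose distinct nontrivial characters $f_1,\dots,f_q$ of $F$ and distinct nontrivial even characters $g_1,\dots,g_q$ of $C$, all scaled to unit length. For some $\alpha\in(0,1)$ to be chosen, let $U$ be the span of the orthonormal vectors
$$u_j=\sqrt\alpha\,f_j+\sqrt{1-\alpha}\,g_j.$$
The diagonal of $\Pi_U$ is $q\alpha/m$ on $F$ and $q(1-\alpha)/m^2$ on $C$. Put
$$\beta=\varepsilon m,\qquad\gamma=\frac{2(\beta-1)}{1-1/m},\qquad B_0=\beta P-\gamma\Pi_N,\qquad B=B_0-\beta\Pi_U.$$
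The diagonal of $B_0$ is $\beta-\beta/n$ on $F$ and $1-\beta/n$ on $C$. The eigenvalues of $B$ are $0$ on $U$, $\beta-\gamma\in[-\beta,0)$ on $N$, and $\beta$ on the orthogonal complement $T$ of $N+U$ in $\vec1^\perp$.

As eigenvectors we take the $u_j$, the normalized odd characters, and an orthonormal basis of $T$ whose members all have the same squared mass $p$ on $F$. Such a basis exists because every real symmetric matrix is orthogonally similar to one with constant diagonal [7]. Since $\dim T\ge m^2/2$, we have $p\le2/m$.

**The input is a metric.** Let $D=\Delta(B)$. The off-diagonal entries of $\Delta(B_0)$ are $2\pm\gamma/m$ within the core, $\beta+1$ between the two sets, and $2\beta$ within the far set. The entries of $\beta\Delta(\Pi_U)$ are $\mathcal O(q/m)$ within the core and $\mathcal O(q)$ elsewhere. Since $q=o(\sqrt\beta)$, for $i\ne j$ we have
$$d_{ij}=\begin{cases}\sqrt{2\pm2\varepsilon}+o(1),&i,j\in C,\\ \sqrt\beta+o(1),&i\in F,\ j\in C,\\ \sqrt{2\beta}+o(1),&i,j\in F.\end{cases} \tag{8}$$
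Core distances lie in $[1.2,1.6]$, so every triangle inequality on three distinct points is strict. The pairs between the two sets give $\|D\|_F^2\ge\varepsilon^2m^5$.

**The optimum uses only $U$.** Give each $u_j$ the weight $\tau-\beta$, and all other eigenvectors weight zero. The residual is then $R=B_0-\tau\Pi_U$. For $x\in[0,6/\varepsilon]$, define $\alpha$ and $\tau$ by
$$q\tau\alpha=m(\beta-\beta/n-x),\qquad q\tau(1-\alpha)=m^2(1-\beta/n+\varepsilon).$$
The diagonal of $R$ is now exactly $x$ on $F$ and $-\varepsilon$ on $C$. Thus $y(\rho)$ takes one value $y_F$ on $F$ and one value $y_C$ on $C$. Uniformly in $x$,
$$\frac{q\tau}{m^2}\to1+2\varepsilon,\qquad\alpha\to\frac{\varepsilon}{1+2\varepsilon},\qquad\frac{y_F}{m^2}\to\frac{x-\varepsilon}2,\qquad\frac{y_C}{m^2}\to-\varepsilon.$$
In particular $\alpha\in(0,1)$ and $\beta=o(\tau)$, so the weights on $U$ are positive. By (2),
$$(Q\rho)_k=\begin{cases}\beta-\gamma+y_C,&v_k\in N,\\ \beta+py_F+(1-p)y_C,&v_k\in T,\\ \beta-\tau+\alpha y_F+(1-\alpha)y_C,&v_k\in U.\end{cases}$$
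The first two expressions are $-(\varepsilon+o(1))m^2<0$. The third is continuous in $x$ and negative at $x=0$. At $x=6/\varepsilon$, after division by $m^2$, it is at least
$$-(1+2\varepsilon)+\frac{6-\varepsilon^2}{2(1+2\varepsilon)}-\varepsilon-o(1)>0.$$
Fix an $x$ at which it vanishes, which also fixes $\alpha$ and $B$. Then (3) holds, so our weights are optimal.

**The two errors.** We have $\|R\|_F^2\le n\beta^2+q\tau^2=\mathcal O(m^4)$. The known diagonal of $R$ makes the other terms of (1) $\mathcal O(m^4)$ as well. Hence $L_{\rm all}=\mathcal O(m^4)$.

Now let $\nu\ge0$ be supported on $T$, with total weight $t$. The diagonal of $B$ is at most $\beta$ on $F$ and at most $1$ on $C$, so $\operatorname{tr}B\le2n$. For $v_k\in T$ this gives
$$(Q\lambda)_k\le\beta+\tfrac n2(p\beta+1)+n\le2n.$$
Since $\nu^TQ\nu\ge t^2$,
$$L(\nu)\ge\|D\|_F^2-16nt+4t^2\ge\|D\|_F^2-16n^2.$$
Both $L_{\rm all}$ and $16n^2$ are $\mathcal O(n^{-1/2})\|D\|_F^2$.

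**Individual distances.** Suppose also that $q\ge4\varepsilon^{-2}\ln n$. We choose the characters independently and uniformly from those permitted, as in [1]. They are distinct with probability $1-\mathcal O(q^2/m)$.

The cosine of the angle between two fitted points of the same set is an average of $q$ independent signs, and depends only on the difference of their labels. Each sign has mean $\mathcal O(1/m)$, by orthogonality of characters on $F$ and by (7) on $C$. Hoeffding's inequality [6] bounds the probability of a deviation above $\varepsilon$ by $2e^{-q\varepsilon^2/2}\le2n^{-2}$. There are fewer than $n$ differences. So some choice of distinct characters makes all these cosines at most $\varepsilon+o(1)$ in absolute value.

The fitted squared norms are $1+\varepsilon+o(1)$ on $C$ and $(1+o(1))\beta$ on $F$. Comparing with (8), every ratio of fitted to given squared distance lies within $o(1)$ of the interval $[1-\varepsilon,(1+\varepsilon)^2/(1-\varepsilon)]$. For $\varepsilon\le\frac14$, this interval lies strictly inside $[(1-2\varepsilon)^2,(1+2\varepsilon)^2]$.

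Finally, keep the basis and perturb the eigenvalues slightly, making them distinct and those on $U$ negative. By continuity, the positive weights stay positive and the strict inequalities in (3) stay strict, so the same eigenvectors are used. The triangle inequalities and the estimates above also survive a sufficiently small perturbation. Altogether, we have proved the following.

**Theorem 4.** *Fix $0<\varepsilon\le\frac14$. For every sufficiently large power of two $m$ and every integer $1\le q\le m^{1/3}$, there is a metric on $n=m^2+m$ points, with simple spectrum, such that:*

1. *the optimal reweighting uses exactly $q$ eigenvectors, all negative;*
2. *it explains a fraction $1-\mathcal O_\varepsilon(n^{-1/2})$ of the sum of squares;*
3. *every reweighting of the positive eigenvectors explains at most $\mathcal O_\varepsilon(n^{-1/2})$;*
4. *if $q\ge4\varepsilon^{-2}\ln n$, the optimal reweighting reproduces every distance with relative error at most $2\varepsilon$.*

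The positive eigenvalues in this construction are nearly tied, so one might suspect that rotating the positive eigenvectors would always repair the failure. A second construction rules this out.

Keep the core $C$, and replace $F$ by $2m$ extra points. Let $X$ have as columns $m$ distinct nontrivial characters of $C$, with entries $\pm1/\sqrt m$, such that distinct rows have inner products in $[-\frac14,\frac14]$. A random choice works: repetitions have probability below $\frac12$, and by Hoeffding's inequality the condition on rows fails with probability $o(1)$. Let $Z$ have rows $\pm e_1,\dots,\pm e_m$ on the extra points. Pad both matrices with zeros, and set
$$B=XX^T+ZZ^T+\tfrac{\sqrt m}4(XZ^T+ZX^T).$$
Its rows sum to zero, and the off-diagonal entries of $D=\Delta(B)$ lie in $[\frac32,4]$. The triangle inequalities are therefore strict.

On the plane spanned by the $j$th columns of $X$ and $Z$, normalized, $B$ acts as
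$$\begin{bmatrix}m&m/\sqrt8\\ m/\sqrt8&2\end{bmatrix},$$
and it vanishes on the orthogonal complement of these planes. For $m>16$ this block has exactly one positive eigenvector. So every unit vector in the span $T$ of the positive eigenvectors has the same squared mass $\kappa$ on the extra points, and $\kappa$ tends to a positive constant.

Let $G$ be positive semidefinite, with range in $T$ and trace $t$. By (1), $\|\Delta(G)\|_F^2\ge n\kappa^2t^2/m$. The entries of $\Delta(G)$ are nonnegative and sum to $2nt$, so $\langle D,\Delta(G)\rangle=\mathcal O(nt)$. Maximizing over $t$ gives
$$\|D\|_F^2-\|D-\Delta(G)\|_F^2\le\mathcal O(nm),$$
whereas $\|D\|_F^2\ge n^2$.

Now give weight 1 to every eigenvector outside $T$. The error matrix is $(D-\Delta(P))+\Delta(\Pi_T)$. On the core, the first summand has squared norm at most $4\|XX^T\|_F^2=4m^3$, and the second has entries $\mathcal O(1/m)$. The remaining $\mathcal O(nm)$ entries are bounded. So the error is $\mathcal O(nm)$. Moving the zero eigenvalues on $\vec1^\perp$ slightly below zero preserves $T$, the metric property and both estimates.

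**Theorem 5.** *For infinitely many $n$ there is an $n$-point metric on which the negative eigenvectors, equally weighted, explain a fraction $1-\mathcal O(n^{-1/2})$ of the sum of squares, while every configuration whose coordinate vectors are linear combinations of positive eigenvectors explains at most $\mathcal O(n^{-1/2})$.*

By Theorem 3, the order $n^{-1/2}$ for the positive eigenvectors cannot be lowered in either theorem.

## 6 Example calculations

It remains to show that the constant $1/32$ is correct. Let $n\ge18$, and label sixteen of the points by two copies $A,A'$ of the cube $\{\pm1\}^3$. Let $S$ be spanned by the monomials $x_1x_2$, $x_1x_3$, $x_2x_3$, $x_1x_2x_3$ on $A$, extended by zero. Define $S'$ likewise on $A'$, and let $T$ be the orthogonal complement of $S+S'$ in $\vec1^\perp$.

Inside $T$ lies the eight-dimensional space $T_0$ spanned by the three coordinate functions on each cube, $\vec1_A-\vec1_{A'}$, and $P(\vec1_A+\vec1_{A'})$. Exchanging the two cubes preserves both $T_0$ and $T$. We can thus choose an orthonormal basis of $T_0$, and extend it to $T$, so that each vector is even or odd under the exchange. Each then has equal mass on the two cubes.

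Use the normalized monomials as eigenvectors on $S$ and $S'$, with eigenvalues $-1$ and $0$ respectively. Give the basis of $T$ eigenvalues $M\theta_k$, for any distinct numbers $\theta_k\ge1$ and large $M\geq 1$.

A nonzero vector of $S$ is an affine dependence among vertices of a cube, so it has at least four nonzero entries. The same then holds for $S+S'$. But $S+S'$ is precisely the space of affine dependences of the configuration given by $T$. That configuration therefore has distinct points with no three collinear. Its triangle inequalities are strict, so the input is a metric for large $M$.

Consider any reweighting supported on $T$, with residual eigenvalues $\sigma$. The equal masses give
$$\sum_{i\in A}(W\sigma)_i-\sum_{i\in A'}(W\sigma)_i=-4.$$
Hence $\|W\sigma\|^2\ge1$. Also $\|\sigma\|^2\ge4$, so (1) yields
$$L_{\rm pos}\ge2n+16.$$

Instead, give weight 0 to the eigenvectors in $S$ and weight 1 to those in $S'$, lower each eigenvalue on $T_0$ by 1, and keep the rest. Then $\|\rho\|^2=16$ and $\sum_k\rho_k=0$. On the cubes,
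$$(W\rho)_i=-\frac12+\frac38+\frac1{16}+\frac{n-16}{16n}=-\frac1n,$$
and elsewhere $(W\rho)_i=16/(n(n-16))$. Therefore
$$L_{\rm all}\le64+\frac{32}{n-16}.$$

Geometrically, dropping $S$ inflates one cube, and the positive eigenvectors can only shrink both cubes together. Using $S'$ inflates the other cube to match, after which the common shrinkage corrects both.

The ratio of the two bounds exceeds $n/32$ exactly when $16(n-16)>n$, which holds for $n\ge18$. Now lower the eight eigenvalues on $S+S'$ by distinct tiny amounts. Both errors are squared distances from $\lambda$ to fixed cones, so they change continuously, and the strict inequality persists.

**Theorem 6.** *For every $n\ge18$ there is an $n$-point metric with simple spectrum for which $L_{\rm pos}>\frac n{32}L_{\rm all}>0$. Consequently, the supremum of $L_{\rm pos}/L_{\rm all}$ over non-Euclidean $n$-point metrics lies in $(n/32,\ n/32+3]$.*

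| $n$ | $L_{\rm pos}$ at least | $L_{\rm all}$ at most | Ratio at least | Bound of Theorem 2 |
|---|---|---|---|---|
| 64 | 144 | 64.67 | 2.22 | 5 |
| 296 | 608 | 64.12 | 9.48 | 12.25 |
| 1024 | 2064 | 64.04 | 32.2 | 35 |
| 10000 | 20016 | 64.01 | 312.7 | 315.5 |

**Table 1:** Errors for the two-cube metric, before the final perturbation.

At $n=296$, the size of the dataset in [14], negative eigenvectors can thus divide the root mean square error by more than 3, and never by more than 3.5. An implementation of the quadratic program should not discard them in advance.
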